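# EFFICIENT VARIANCE FUNCTION ESTIMATION IN ARBITRARY LINEAR DESIGNS WITH SYMMETRIC, STRONGLY LOG-CONCAVE ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the number of mean parameters is comparable to the sample size, an estimate of the variance function must allow for the fit to the mean. For normal errors, restricted maximum likelihood does this. For other errors, the restricted likelihood is a high-dimensional integral that in general does not factor into independent pieces.

We show that this likelihood nevertheless obeys the classical asymptotic theory. We assume that the mean is linear, that the variances do not depend on it, and that the standardized errors are independent with known, smooth, symmetric and strongly log-concave densities. The restricted likelihood is then locally asymptotically normal for every sequence of designs whose residual degrees of freedom tend to infinity. No condition is placed on the leverages or on the ratio of parameters to observations.

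Under smoothness and identifiability conditions on the variance model, the restricted maximum likelihood estimator is asymptotically normal and locally asymptotically minimax, and the likelihood ratio statistic is asymptotically chi-squared. The same results hold for linear mixed models whose random effects and errors have densities of this kind. The proofs rest on a conditional central limit theorem that is uniform over all linear conditionings. An example with one regression parameter shows that symmetry cannot be dropped.

## 1. INTRODUCTION

Suppose that independent responses follow the heteroscedastic linear model

$$
(1.1)\qquad Y_i=x_i^T\beta+\sigma g(z_i,\theta)\,\epsilon_i,\qquad i=1,\dots,N .
$$

The design matrix $X$ is fixed and has full column rank $p$. The $z_i$ are known, and the $\epsilon_i$ have mean zero and variance one. We wish to estimate $\eta=(\log\sigma,\theta^T)^T$, whose dimension $r$ is fixed. The dimension $p$ may grow with $N$ in any way that leaves $N-p\to\infty$.

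Davidian and Carroll (1987) gave a unified theory for fixed $p$. They found that methods based on squared residuals lose efficiency quickly away from normality. They also found that, with symmetric errors and variances free of $\beta$, the fit to the mean has no first order effect. Finally, they warned of bias when $p/N$ is large, as in fractional factorials, and identified normal theory restricted maximum likelihood as a correction for leverage.

Their work leaves open how to estimate $\eta$ efficiently when the errors are not normal and $p/N$ is not small. The natural candidate is the likelihood of the residual contrasts under the actual error density; see Kalbfleisch and Sprott (1970), Patterson and Thompson (1971) and Harville (1974). The difficulty is its distribution theory.

Procedures based on quadratic forms are well understood; see Cressie and Lahiri (1993), Jiang (1996), and Kline, Saggio and Sølvsten (2020). Le Cam and Yang (1988) studied when local asymptotic normality survives a loss of information, chiefly for independent observations coarsened separately. Forming residuals instead couples all the observations.

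For $p$ proportional to $N$, El Karoui et al. (2013) analyze robust regression with random designs. Lei, Bickel and El Karoui (2018) prove normality of individual coefficients under conditions on a fixed design. For designs with independent entries, Barbier et al. (2019) obtain the leading term of nonnormal integrated likelihoods, and Fan et al. (2025) study their maximization. Lee and Deb (2026) obtain limit distributions for mean-field empirical Bayes estimators when the number of effects is of smaller order than the sample size. We know of no published likelihood theory for nonnormal errors that covers all designs.

Our conclusions are as follows. The first three assume known, smooth, symmetric and strongly log-concave densities, as specified in Section 4.

(I). The restricted likelihood is locally asymptotically normal whatever the design. The relevant sample size is $N-p$, which may be a vanishing fraction of $N$.

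(II). If the variance model is smooth and is identified by the second moments of the residuals, the maximizer of this likelihood is asymptotically normal and efficient. Likelihood ratio confidence regions have their usual calibration.

(III). These statements hold for any linear transformation of independent variables with unknown scales. They therefore cover nonnormal variance component models with arbitrary patterns of crossing.

(IV). Symmetry is needed. Without it, local asymptotic normality can fail when $p=1$.

Section 2 gives a motivating example and Section 3 describes the estimator. Section 4 contains the theory and Section 5 its applications. Proofs are in the appendices.

## 2. AN EXAMPLE: REPLICATES AND DISPERSION EFFECTS

Suppose first that there are $m$ replicates at each design point and that each point has its own mean. Then $p/N=1/m$, and substituting fitted means for true ones gives the inconsistency of Neyman and Scott (1948). The remedy is to use the differences within each group. Different groups are independent, so ordinary likelihood theory applies.

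Now take an unreplicated two-level factorial with $g(z_i,\theta)=\exp(z_i^T\theta)$, as in Box and Meyer (1986), and fit $N/3$ location effects. Every least squares leverage is $1/3$, just as for triplicates. In general, however, the residuals do not split into independent groups.

For squared residuals this causes little trouble, because their expectations are known from the hat matrix. For other transformations, the expectation depends on the error density and on a whole row of that matrix. The optimal use of the residuals depends on their entire joint distribution, which changes with the choice of fitted effects. This is why we seek a theory that uses no special structure of the design.

## 3. ESTIMATION BY RESTRICTED LIKELIHOOD

Write $s_i(\eta)=\sigma g(z_i,\theta)$ and $\tau_i(\eta)=\partial\log s_i(\eta)/\partial\eta$. Let $\epsilon_i$ have density $f_i=\exp(-\rho_i)$, and put $\psi_i=\rho_i'$. Up to a factor free of $\eta$, the density of the residual contrasts is

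$$
(3.1)\qquad L(\eta)=\int_{\mathbb R^p}\prod_{i=1}^N\frac1{s_i(\eta)}\,f_i\!\left(\frac{Y_i-x_i^Tb}{s_i(\eta)}\right)db .
$$

The restricted maximum likelihood estimator $\hat\eta$ maximizes $L$.

Let $\hat\epsilon_i$ and $\hat\psi_i$ be the conditional means of $\epsilon_i$ and $\psi_i(\epsilon_i)$ given the contrasts, computed under $\eta$. Let $h_i^*$ be their conditional covariance. Differentiating (3.1) gives

$$
(3.2)\qquad \frac{\partial\log L}{\partial\eta}=\sum_{i=1}^N\tau_i\,\{\hat\epsilon_i\hat\psi_i-(1-h_i^*)\}.
$$

Integration by parts in $b$ shows that $\sum_i h_i^*=p$. For normal errors, $h_i^*$ is the weighted least squares leverage, and (3.2) is the leverage correction of Davidian and Carroll (1987, Appendix B). For other errors, each summand may depend nonlinearly on all the data.

## 4. AN ASYMPTOTIC THEORY FOR ARBITRARY DESIGNS

It costs nothing to treat the more general observation

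$$
(4.1)\qquad R=AS(\eta)\epsilon,\qquad S(\eta)=\operatorname{diag}\{s_i(\eta)\},
$$

where $A$ is any known matrix with $N$ columns and full row rank. We write $L(\eta)$ for the density of $R$. In (1.1), the rows of $A$ span the orthogonal complement of the columns of $X$.

At the true $\eta$, let $\mathcal L$ be the null space of $AS(\eta)$. Let $P$ be the orthogonal projection onto $\mathcal L$, and put $M=I-P$. Observing $R$ is then equivalent to observing $M\epsilon$. In (1.1), $P$ is the weighted hat matrix, with diagonal elements $h_{ii}$.

Limits are taken as $N\to\infty$. The matrix $A$, the scales and the densities may change with $N$, but the constants below do not.

**Condition A.** The $\epsilon_i$ are independent with variance one. Each $\rho_i$ is even and three times continuously differentiable, with $0\le\rho_i''\le K_0$ and $|\rho_i'''|\le K_0$.

**Condition B.** For some $\lambda_0>0$, we have $\rho_i''\ge\lambda_0$ for all $i$.

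Neither condition involves the design. They allow, for example, rescalings of densities proportional to $\exp\{-(a^2+e^2)^{1/2}-ae^2\}$ with $a>0$ fixed. For small $a$ these are close to the double exponential.

Most of our results need only the following weaker form of Condition B. It admits logistic errors for suitable designs; see Section 5.1.

**Condition B′.** For some $\lambda_0>0$, with probability $1-o(N^{-4})$,

$$
\sum_i\rho_i''(\epsilon_i)b_i^2\ge\lambda_0|b|^2\quad\text{for all }b\in\mathcal L .
$$

We call a centered sequence $F$ with bounded variance *asymptotically normal* if $Ee^{iwF}-e^{-w^2\operatorname{var}(F)/2}\to0$ for each real $w$.

### 4.1 Conditioning on linear functions of the errors

Let $G$ be a twice continuously differentiable function on $\mathbb R^N$ with derivatives of polynomial growth. Suppose that

$$
(4.2)\qquad G(-e)=G(e),\qquad EG(\epsilon)=0,\qquad E|\nabla G(\epsilon)|^4\le K_0 .
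$$

Writing $G$ also for $G(\epsilon)$, define

$$
\delta^4=E\operatorname{tr}\{(\nabla^2G)^4\},\qquad \Delta=E(G\mid M\epsilon),\qquad v=E(G-\Delta)^2,
$$

$$
d(w)=E\left|E\{e^{iw(G-\Delta)}\mid M\epsilon\}-e^{-w^2v/2}\right| .
$$

**Theorem 4.1.** *Assume Condition A and (4.2).*

*(a) Under Condition B there are $K,\gamma>0$, depending only on $K_0$ and $\lambda_0$, such that for every $N$ and every subspace $\mathcal L$,*

$$
d(w)\le K(|w|+w^2)\,\delta^{\gamma}\qquad\text{whenever }\delta\le1 .
$$

*(b) Under Condition B or B′, if $\delta\to0$, then $d(w)\to0$ for every $w$, and both $G$ and $\Delta$ are asymptotically normal.* □

For instance, $\delta^4=O(1/N)$ if $G=N^{-1/2}\sum a(\epsilon_i)$, where $a$ is even and centered with two bounded continuous derivatives. Under Conditions A and B, such a sum remains approximately normal, with nonrandom variance, after conditioning on any collection of linear functions of the errors.

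Without conditioning, Theorem 4.1 is a second order Poincaré inequality of the kind introduced by Chatterjee (2009). Our proof combines his idea with the representation of covariances by a diffusion; see Helffer and Sjöstrand (1994) and Naddaf and Spencer (1997). The new step uses symmetry to close a fourth moment inequality for the linearized diffusion. That step takes the place of all structural assumptions on $\mathcal L$.

### 4.2 Local asymptotic normality

For $c\in\mathbb R^N$, let $Z(c)$ be the likelihood ratio of the law of $M\operatorname{diag}(e^{c_i})\epsilon$ to the law of $M\epsilon$. Thus $c_i$ is the change in $\log s_i$. The score in the direction $c$ is

$$
\Delta(c)=\sum_ic_i\,E\{\epsilon_i\psi_i(\epsilon_i)-1\mid M\epsilon\}.
$$

**Theorem 4.2.** *Assume Condition A and either B or B′. Suppose that*

$$
(4.3)\qquad \max_i|c_i|\to0,\qquad \sum_iM_{ii}c_i^2=O(1).
$$

*Then $\Delta(c)$ has bounded variance and is asymptotically normal, and*

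$$
(4.4)\qquad \log Z(c)=\Delta(c)-\tfrac12\operatorname{var}\Delta(c)+o_p(1).\qquad\square
$$

In (1.1), $\sum M_{ii}=N-p$. Hence (4.3) holds for all changes in the log scales that are uniformly of order $(N-p)^{-1/2}$.

The shape of the error density may also be perturbed.

**Corollary 4.2.** *Assume Condition A and either B or B′. Suppose that the errors have a common density $f_{\alpha_0}$ from a finite-dimensional family of symmetric densities $f_\alpha$. Suppose also that $e^{-c}f_\alpha(e^{-c}\,\cdot)$ is differentiable in quadratic mean in $(c,\alpha)$ at $(0,\alpha_0)$.*

*Then the conclusions of Theorem 4.2 hold for joint perturbations with $\max|c_i|+|\alpha-\alpha_0|=O(N^{-1/2})$. Here $\Delta(c)$ is replaced by the conditional expectation, given $M\epsilon$, of the score based on $\epsilon$.* □

### 4.3 The restricted maximum likelihood estimator

Different components of $\eta$ may be estimable at different rates. For $k=1,\dots,r$, choose a set $I_k$ such that $s_i$ does not depend on $\eta_k$ when $i\notin I_k$. Put

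$$
n_k=\sum_{i\in I_k}M_{ii}.
$$

In (1.1) one may take every $I_k=\{1,\dots,N\}$, so that $n_k=N-p$.

**Condition C.** The true $\eta$ is a fixed interior point of a fixed compact rectangle $\Theta$. The first two derivatives of $\log s_i$ are continuous and bounded on $\Theta$, uniformly in $i$ and $N$. Each $n_k\to\infty$.

**Condition D.** Let $q_i(\eta')=s_i^2(\eta')/s_i^2(\eta)-1$. For some $\lambda_1>0$ and all $\eta'\in\Theta$,

$$
(4.5)\qquad \sum_{i,j}M_{ij}^2\,q_i(\eta')q_j(\eta')\ge\lambda_1\sum_kn_k(\eta_k'-\eta_k)^2 .
$$

Condition D concerns second moments only. Up to constant factors, its left side is the Kullback–Leibler divergence between the two laws that $R$ would have under normal errors.

Let $\hat\eta$ be any measurable maximizer of $L$ over $\Theta$. Let $\mathcal J=\operatorname{var}(\partial\log L/\partial\eta)$ be the information in $R$.

**Theorem 4.3.** *Assume Conditions A, C and D, and either B or B′. Let $\xi$ be standard normal in $\mathbb R^r$.*

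*(a) $\mathcal J^{1/2}(\hat\eta-\eta)$ converges to $\xi$ in distribution, with convergence of all moments. The eigenvalues of the matrix with entries $\mathcal J_{kl}/(n_kn_l)^{1/2}$ are eventually bounded away from zero and infinity.*

*(b) $2\log\{L(\hat\eta)/L(\eta)\}$ converges in distribution to $\chi^2_r$.*

*(c) Put $\eta_\zeta=\eta+\mathcal J^{-1/2}\zeta$. Let $\ell\ge0$ be a bounded, continuous, symmetric loss with convex sublevel sets. Every sequence of estimators $\tilde\eta$ based on $R$ satisfies*

$$
(4.6)\qquad \lim_{H\to\infty}\liminf_{N\to\infty}\ \sup_{|\zeta|\le H}E_{\eta_\zeta}\,\ell\{\mathcal J^{1/2}(\tilde\eta-\eta_\zeta)\}\ \ge\ E\ell(\xi),
$$

*and $\hat\eta$ attains equality. In (1.1), the bound also holds for estimators that use all of $Y$, provided the supremum is taken over $\beta\in\mathbb R^p$ as well.* □

## 5. APPLICATIONS AND LIMITS OF THE THEORY

### 5.1 Regression designs

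Consider (1.1), with the $s_i$ bounded away from zero and infinity and $n_k=N-p$. Suppose that $\eta$ would be identified if $\beta$ were known, in the sense that for some $\lambda_2>0$,

$$
(5.1)\qquad \sum_iq_i^2(\eta')\ge\lambda_2N|\eta'-\eta|^2\quad\text{on }\Theta .
$$

Then Condition D holds in each of the following cases.

(i) The ordinary least squares leverages are at most a constant smaller than $1/2$. This includes all orthogonal two-level designs with $\limsup p/N<1/2$, whichever effects are fitted.

(ii) Every pair $(x_i,z_i)$ occurs at least twice.

(iii) Only $\sigma$ is unknown. In this case any design with $N-p\to\infty$ is allowed.

Condition B′ covers some errors with exponential tails. Suppose that the errors have a common density satisfying Condition A with $\rho''>0$ everywhere, such as the logistic. Suppose that $X$ is drawn independently of the errors, with independent and identically distributed standardized sub-Gaussian entries, and that $\limsup p/N<1$. Then B′ holds for almost every sequence of designs. These assertions are checked in Appendix B.

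### 5.2 The information in the residuals

In general $\mathcal J$ has no closed form, but it can be bounded for every design. Let the errors be identically distributed, with excess kurtosis $\kappa$. Put

$$
a(e)=e\psi(e)-1,\qquad I_f=Ea^2(\epsilon_1),\qquad K_f=E\{a'(\epsilon_1)\}^2/\lambda_0 .
$$

**Proposition 5.1.** *Under Conditions A and B, for every design and every $c$,*

$$
(5.2)\qquad \operatorname{var}\Delta(c)\ge\frac4{2+\max(\kappa,0)}\sum_{i,j}M_{ij}^2c_ic_j ,
$$

$$
(5.3)\qquad \sum_i(I_f-K_fh_{ii})c_i^2\le\operatorname{var}\Delta(c)\le I_f\sum_ic_i^2 .\qquad\square
$$

The bound (5.2) comes from squared residuals and is exact for normal errors. By (5.3), if the $\tau_i$ are bounded then

$$
\mathcal J=I_f\sum_i\tau_i\tau_i^T+O(p).
$$

So when $p=o(N)$ and the information is of order $N$, not knowing $\beta$ costs nothing to first order. When $p/N$ is not small, Theorem 4.3 shows that the loss recorded in $\mathcal J$ is the only loss.

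### 5.3 Variance components

Consider the mixed model

$$
(5.4)\qquad Y=X\beta+\sum_{k=1}^r\sigma_kZ_k\epsilon^{(k)},\qquad Z_r=I ,
$$

where the entries of all the $\epsilon^{(k)}$ together satisfy Conditions A and B. The residual contrasts have the form (4.1), with $N$ now counting all random effects and errors. Take $\eta_k=\log\sigma_k$, and let $I_k$ index the $k$th block. Then $n_k$ is the usual effective degrees of freedom for that component.

Condition D holds if the normal theory restricted information matrix is at least a positive constant times $\operatorname{diag}(n_k)$. If also each $n_k\to\infty$, Theorem 4.3 applies on any compact rectangle containing the true $\eta$ in its interior. No balance, nesting or sparsity is required of the $Z_k$.

A special case is empirical Bayes regression, $Y=\sigma_1Z_1\epsilon^{(1)}+\sigma_2\epsilon^{(2)}$, with the number of responses tending to infinity. The design conditions hold whenever the eigenvalues of $Z_1Z_1^T$ are bounded and their empirical variance is bounded away from zero. For every such design, marginal maximum likelihood is asymptotically normal and efficient for the two scales.

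### 5.4 Asymmetric errors

**Proposition 5.2.** *Let the errors be independent with common density $e^{-\rho}$, mean zero and variance one. Suppose that $\rho''$ is nondecreasing, nonconstant and bounded between positive constants, and that $\rho'''$ is bounded and continuous. In (1.1) take*

$$
p=1,\qquad g\equiv1,\qquad x_1=N^{1/2},\qquad x_2=\dots=x_N=1 .
$$

*Then the restricted likelihood is not locally asymptotically normal in $\log\sigma$ at rate $N^{1/2}$.* □

This example meets every hypothesis of Theorem 4.3 except symmetry. Asymmetry correlates the scores for location and scale. One observation supplies a fixed share of the information about location, and its nonnormality is thereby passed to the likelihood for scale.

## 6. DISCUSSION

For fixed $p$, symmetry makes the fit to the mean asymptotically irrelevant to variance estimation. For large $p$ the fit does matter, but symmetry still has a strong consequence. Under Conditions A and B, removing any linear mean leaves an experiment of the classical kind, whose local behavior is described by its information matrix.

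The theory has definite limits. Theorem 4.3 takes the standardized error densities as known. Corollary 4.2 supplies the local expansion for unknown shape parameters, but we have not constructed an efficient estimator for a wholly unknown density. The double exponential and contaminated normal densities are not covered in general, and logistic errors are covered only under Condition B′. Variances that depend on $\beta$ lie outside (4.1).

## REFERENCES

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer.

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proceedings of the National Academy of Sciences* 116, 5451–5460.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics* 49, 1864–1903.

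Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* 27, 1903–1921.

Box, G. E. P. and Meyer, R. D. (1986). Dispersion effects from fractional designs. *Technometrics* 28, 19–27.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis* 22, 366–389.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields* 143, 1–40.

Cressie, N. and Lahiri, S. N. (1993). The asymptotic distribution of REML estimators. *Journal of Multivariate Analysis* 45, 217–233.

Davidian, M. and Carroll, R. J. (1987). Variance function estimation (revised). Mimeo Series 1700, University of North Carolina at Chapel Hill.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* 110, 14557–14562.

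Fan, Z., Ko, J., Loureiro, B., Lu, Y. M. and Shen, Y. (2025). Dynamical mean-field analysis of adaptive Langevin diffusions: replica-symmetric fixed point and empirical Bayes. arXiv:2504.15558.

Harville, D. A. (1974). Bayesian inference for variance components using only error contrasts. *Biometrika* 61, 383–385.

Helffer, B. and Sjöstrand, J. (1994). On the correlation for Kac-like models in the convex case. *Journal of Statistical Physics* 74, 349–409.

Ibragimov, I. A. and Has'minskii, R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

Jiang, J. (1996). REML estimation: asymptotic behavior and related topics. *Annals of Statistics* 24, 255–286.

Kalbfleisch, J. D. and Sprott, D. A. (1970). Application of likelihood methods to models involving large numbers of parameters. *Journal of the Royal Statistical Society B* 32, 175–208.

Kline, P., Saggio, R. and Sølvsten, M. (2020). Leave-out estimation of variance components. *Econometrica* 88, 1859–1898.

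Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Annals of Statistics* 16, 483–520.

Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields* 172, 983–1079.

Naddaf, A. and Spencer, T. (1997). On homogenization and scaling limit of some gradient perturbations of a massless free field. *Communications in Mathematical Physics* 183, 55–84.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Patterson, H. D. and Thompson, R. (1971). Recovery of inter-block information when block sizes are unequal. *Biometrika* 58, 545–554.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics* 62, 1707–1739.

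van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

## APPENDIX A. PROOFS OF THE THEOREMS

Constants $K$ may change from line to line but never depend on $N$ or $\mathcal L$.

For a linear map $B$ into $\mathbb R^N$, let $\|B\|$ and $\|B\|_F$ be the operator and Frobenius norms. Let $\|B\|_4=[\operatorname{tr}\{(BB^T)^2\}]^{1/4}$ be the Schatten norm. If $B_j$ is the $j$th row, then

$$
(\mathrm A.1)\qquad \sum_j|B_j|^4\le\|B\|_4^4\le\|B\|^2\|B\|_F^2 .
$$

We also have $\|B\|\le\|B\|_4$ and $\|B'BB''\|_4\le\|B'\|\,\|B\|_4\,\|B''\|$.

Let $W$ be a standard Brownian motion in $\mathbb R^N$, independent of $\epsilon$. For a functional of $(\epsilon,W)$, let $\mathcal D$ denote its derivative under the shift

$$
(\epsilon,W)\mapsto\Big(\epsilon+b_0,\ W+\int_0^\cdot b\Big),\qquad (b_0,b)\in\mathbb R^N\oplus L^2([0,T];\mathbb R^N).
$$

We use two known inequalities.

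First, a log-concave law on the line with variance one satisfies $\operatorname{var}F\le12E(F')^2$ (Bobkov, 1999). Wiener measure satisfies the corresponding inequality with constant one. By tensorization, $\operatorname{var}F\le12E|\mathcal DF|^2$. Applying this to $|F-EF|^{m/2}$ and using Hölder's inequality and induction gives

$$
(\mathrm A.2)\qquad E|F-EF|^m\le K_mE|\mathcal DF|^m,\qquad m=2,4,8,\dots .
$$

Second, for a density proportional to $e^{-V}$ with $\nabla^2V$ positive definite, Brascamp and Lieb (1976) show that

$$
(\mathrm A.3)\qquad \operatorname{var}F\le E\{\nabla F^T(\nabla^2V)^{-1}\nabla F\}.
$$

### Proof of Theorem 4.1

*Step 1. A diffusion that preserves the data.* Write $\psi(e)$ for the vector with entries $\psi_i(e_i)$. Define

$$
de_t=-P\psi(e_t)\,dt+\sqrt2\,P\,dW_t,\qquad e_0=\epsilon .
$$

The noise is additive and the drift has two bounded continuous derivatives. The solution is therefore twice differentiable in its starting point and driving path.

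Clearly $Me_t=M\epsilon$. Given $M\epsilon$, this is the Langevin diffusion for the conditional law of $\epsilon$. It is stationary and reversible, with Dirichlet form $E(P\nabla F\cdot P\nabla F'\mid M\epsilon)$; see Bakry, Gentil and Ledoux (2014). In particular, $e_t$ has the law of $\epsilon$. Denote its semigroup by $\Pi_t$.

Put $D_t=\operatorname{diag}\{\rho_i''(e_{t,i})\}$, and define $u_t\in\mathcal L$ by

$$
(\mathrm A.4)\qquad \dot u_t=-PD_tu_t,\qquad u_0=P\nabla G(\epsilon).
$$

Let $U_{s,t}:\mathcal L\to\mathcal L$ be the solution operator of this linear equation. Since $D_t\ge0$, we have $\|U_{s,t}\|\le1$. Under Condition B, $\|U_{s,t}\|\le e^{-\lambda_0(t-s)}$.

The vector $u_t$ is the derivative of $e_t$ when the starting point moves in the direction $u_0$. Hence

$$
P\nabla G\cdot\nabla\Pi_tG=E\{\nabla G(e_t)\cdot u_t\mid\epsilon\}.
$$

Set

$$
\Gamma=\int_0^T\nabla G(e_t)\cdot u_t\,dt,\qquad \Phi=e^{iw(G-\Delta)} .
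$$

Because $\Delta$ is constant along $\mathcal L$, we have $P\nabla\Phi=iw\Phi P\nabla G$. Integrating the Dirichlet form identity over $[0,T]$ gives

$$
(\mathrm A.5)\qquad E\{\Phi(G-\Pi_TG)\mid M\epsilon\}=iw\,E(\Phi\Gamma\mid M\epsilon),\qquad E\Gamma=E\{G(G-\Pi_TG)\}.
$$

*Step 2. $\Gamma$ is nearly constant.* The derivative $y_t$ of $e_t$ in the direction $(b_0,b)$ solves

$$
\dot y_t=-PD_ty_t+\sqrt2Pb(t),\qquad y_0=b_0 .
$$

Thus $\|\mathcal De_t\|\le a_T$ for $t\le T$, with the nonrandom constant $a_T=Ke^{KT}$.

Under Condition B we may take $a_T=K$. Indeed, $My_t=Mb_0$, and

$$
Py_t=U_{0,t}Pb_0+\int_0^tU_{s,t}P\{-D_sMb_0+\sqrt2\,b(s)\}\,ds ,
$$

where $U_{s,t}$ decays exponentially.

Differentiating (A.4) gives

$$
\mathcal Du_t=U_{0,t}P\,\nabla^2G(\epsilon)\,\mathcal De_0-\int_0^tU_{s,t}P\operatorname{diag}\{\rho_i'''(e_{s,i})u_{s,i}\}\,\mathcal De_s\,ds .
$$

Put $m(t)=(E\|\mathcal Du_t\|_4^4)^{1/4}$. Since $\|\mathcal De_0\|=1$, Minkowski's inequality yields

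$$
(\mathrm A.6)\qquad m(t)\le\delta+K_0a_T\int_0^t\Big(E\sum_iu_{s,i}^4\Big)^{1/4}ds .
$$

The right side is finite because $|u_s|\le|\nabla G(\epsilon)|$.

We now use symmetry. Replacing $(\epsilon,W)$ by $(-\epsilon,-W)$ preserves their joint law. It changes the signs of $e_t$ and $u_0$ and leaves $D_t$ unchanged. It therefore changes the sign of $u_t$, so $Eu_{t,i}=0$ for every $i$.

Apply (A.2) to each coordinate and then use (A.1):

$$
(\mathrm A.7)\qquad E\sum_iu_{t,i}^4\le K\,E\sum_i|\mathcal Du_{t,i}|^4\le K\,m(t)^4 .
$$

By (A.6), (A.7) and Gronwall's inequality,

$$
m(t)\le\delta\,e^{Ka_Tt}.
$$

The product rule gives

$$
|\mathcal D\{\nabla G(e_t)\cdot u_t\}|\le a_T|\nabla G(\epsilon)|\,\|\nabla^2G(e_t)\|_4+|\nabla G(e_t)|\,\|\mathcal Du_t\|_4 .
$$

By stationarity, the Cauchy–Schwarz inequality and (A.2),

$$
(\mathrm A.8)\qquad (\operatorname{var}\Gamma)^{1/2}\le KT\,(a_T+e^{Ka_TT})\,\delta .
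$$

*Step 3. Convergence to the conditional mean.* Put

$$
r_T^2=E(\Pi_TG-\Delta)^2=E\operatorname{var}(\Pi_TG\mid M\epsilon).
$$

By (A.2), $EG^4\le K$. Under Condition B, (A.3) gives each conditional law a spectral gap of at least $\lambda_0$, so $r_T\le Ke^{-\lambda_0T}$. If $\mathcal L=\mathbb R^N$, Condition A alone gives $r_T\le Ke^{-T/12}$.

Under Condition B′, write $F=\Pi_TG$. The spectral theorem gives $E|P\nabla F|^2\le K/T$. Since $U_{0,T}$ is a contraction, $|P\nabla F|\le\Pi_T|\nabla G|$. Hence $E|P\nabla F|^4\le K$, and also $EF^4\le K$.

Let $\lambda(\epsilon)$ be the least eigenvalue of $PD_0P$ on $\mathcal L$, and put $\omega=\exp\{-|\epsilon|^2/(2N^2)\}$. Let primes denote a conditionally independent copy given $M\epsilon$. Apply (A.3) to the conditional law reweighted by $\omega$. Since $\omega\le1$,

$$
\tfrac12E\{\omega\omega'(F-F')^2\}\le E\frac{|P\nabla F|^2}{\lambda(\epsilon)+N^{-2}}\le\frac KT+KN^2\Pr\{\lambda(\epsilon)<\lambda_0\}^{1/2}.
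$$

Moreover $E(1-\omega\omega')^2\le K/N^2$, so $E\{(1-\omega\omega')(F-F')^2\}\le K/N$. Therefore

$$
r_T^2\le K/T+o(1).
$$

*Step 4. Characteristic functions.* Let $\varphi(w)=E(\Phi\mid M\epsilon)$. By (A.5),

$$
\varphi'(w)+wv\,\varphi(w)=iE\{(\Pi_TG-\Delta)\Phi\mid M\epsilon\}-wE\{(\Gamma-v)\Phi\mid M\epsilon\}.
$$

Also, $|E\Gamma-v|=|E\{G(\Pi_TG-\Delta)\}|\le Kr_T$. Solving the differential equation with $\varphi(0)=1$ gives

$$
d(w)\le K(|w|+w^2)\{r_T+(\operatorname{var}\Gamma)^{1/2}\}.
$$

Under Condition B, the term in braces is at most $K(e^{-\lambda_0T}+\delta e^{KT})$. Taking $T=(K+\lambda_0)^{-1}\log(1/\delta)$ proves (a); if $\delta=0$, let $T\to\infty$.

Under Condition B′, let $N\to\infty$ and then $T\to\infty$ to obtain $d(w)\to0$. The same argument with $\mathcal L=\mathbb R^N$ shows that $G$ is asymptotically normal. Finally,

$$
Ee^{iwG}=e^{-w^2v/2}Ee^{iw\Delta}+o(1),\qquad \operatorname{var}G=v+\operatorname{var}\Delta ,
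$$

so $\Delta$ is asymptotically normal as well. □

The next lemma transfers a likelihood expansion through the conditioning. This general route is that of Le Cam and Yang (1988).

**Lemma A.1.** *Let $G$ be centered with bounded variance, and suppose that it satisfies the conclusions of Theorem 4.1(b). Let $\Lambda\ge0$ satisfy $E\Lambda=1$ and $\log\Lambda=G-\frac12\operatorname{var}G+o_p(1)$. Then*

$$
\log E(\Lambda\mid M\epsilon)=\Delta-\tfrac12\operatorname{var}\Delta+o_p(1).
$$

*Proof.* It suffices to consider subsequences along which $\operatorname{var}G\to V$ and $v\to v_0$. Then $\Lambda$ converges in law to a variable with mean one, so it is uniformly integrable. Hence

$$
\lim_{H\to\infty}\limsup_N E|\Lambda-\min(e^{G-V/2},H)|=0 .
$$

The conditional law of $G-\Delta$ converges weakly, in probability, to the normal law $\nu$ with mean zero and variance $v_0$. The functions $t\mapsto\min(e^{\Delta+t-V/2},H)$ are bounded and Lipschitz, uniformly in $\Delta$. Therefore

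$$
E\{\min(e^{G-V/2},H)\mid M\epsilon\}=\int\min(e^{\Delta+t-V/2},H)\,d\nu(t)+o_p(1).
$$

Since $\Delta$ is tight, letting $H\to\infty$ gives

$$
E(\Lambda\mid M\epsilon)=e^{\Delta-(V-v_0)/2}+o_p(1).
$$

Now take logarithms. □

### Proof of Theorem 4.2

For an $N\times N$ matrix $B$, put

$$
G_B=\psi(\epsilon)^TB\epsilon-\operatorname{tr}B .
$$

This function is even. With $D=\operatorname{diag}\{\rho_i''(\epsilon_i)\}$,

$$
\nabla G_B=DB\epsilon+B^T\psi(\epsilon),\qquad \nabla^2G_B=DB+B^TD+\operatorname{diag}\{\rho_i'''(\epsilon_i)(B\epsilon)_i\}.
$$

Each of the vectors $\epsilon$ and $\psi(\epsilon)$ has independent symmetric entries with bounded moments of every order. The Khintchine inequality gives

$$
E|B\epsilon|^m+E|B^T\psi(\epsilon)|^m\le K_m\|B\|_F^m,\qquad E|(B\epsilon)_i|^m\le K_m|B_i|^m .
$$

Integration by parts gives $E(G_BF)=E(B\epsilon\cdot\nabla F)$. In particular $EG_B=0$, and

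$$
(\mathrm A.9)\qquad \operatorname{var}G_B=E\{(B\epsilon)^TD(B\epsilon)\}+\operatorname{tr}B^2 ,
$$

a second order Stein identity as in Bellec and Zhang (2021). By (A.1) and (A.2),

$$
(\mathrm A.10)\qquad E|G_B|^m+E|\nabla G_B|^m\le K_m\|B\|_F^m,\qquad E\|\nabla^2G_B\|_4^4\le K\|B\|^2\|B\|_F^2 .
$$

Let $C=\operatorname{diag}(c_i)$. Then $\|MC\|\to0$ and $\|MC\|_F^2=\sum M_{ii}c_i^2=O(1)$. Thus Theorem 4.1(b) applies to $G=G_{MC}$.

The vector field $e\mapsto PCe$ is parallel to $\mathcal L$, and its divergence along $\mathcal L$ is $\operatorname{tr}PC$. Integration by parts under the conditional law gives $E(G_{PC}\mid M\epsilon)=0$. Consequently

$$
(\mathrm A.11)\qquad E(G_{MC}\mid M\epsilon)=E(G_C\mid M\epsilon)=\Delta(c).
$$

The laws of $e^C\epsilon$ and $\epsilon$ need not be contiguous. We therefore use a different perturbation that has the same effect on the data. Put

$$
T_c=I+M(e^C-I),\qquad B=I-T_c^{-1}.
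$$

The inverse exists for large $N$, and (4.3) gives $\|B\|\to0$ and $\|B-MC\|_F\to0$. Since $MT_c=Me^C$, we have $Z(c)=E(\Lambda\mid M\epsilon)$, where $\Lambda$ is the likelihood ratio of $T_c\epsilon$ to $\epsilon$.

By Taylor's theorem,

$$
\begin{aligned}
\log\Lambda&=\sum_i\big[\rho_i(\epsilon_i)-\rho_i\{\epsilon_i-(B\epsilon)_i\}\big]+\log\det(I-B)\\
&=G_B-\tfrac12(B\epsilon)^TD(B\epsilon)-\tfrac12\operatorname{tr}B^2+O_p(\|B\|\,\|B\|_F^2).
\end{aligned}
$$

The gradient of $(B\epsilon)^TD(B\epsilon)$ is $2B^TDB\epsilon$ plus the vector with entries $\rho_i'''(\epsilon_i)(B\epsilon)_i^2$. By (A.1) and (A.2), the variance of this quadratic term is at most $K\|B\|^2\|B\|_F^2$, which tends to zero.

Using (A.9), and then (A.10) for $B-MC$, we obtain

$$
\log\Lambda=G_{MC}-\tfrac12\operatorname{var}G_{MC}+o_p(1).
$$

Lemma A.1 and (A.11) complete the proof. □

### Proof of Corollary 4.2

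By differentiability in quadratic mean, the likelihood ratio $\Lambda$ for the independent errors has the expansion required in Lemma A.1, with

$$
G=N^{-1/2}\sum_ib_i^Ta(\epsilon_i).
$$

Here the vectors $b_i$ are bounded, and the score $a$ is even, centered and square integrable. Also $E\Lambda=1$, because $f_{\alpha_0}>0$.

Approximate $a$ in $L^2(f_{\alpha_0})$ by even, centered, smooth functions with bounded derivatives. Theorem 4.1(b) applies to each approximation, with $\delta^4=O(1/N)$. The resulting errors in $G$ and $\Delta$ are small in $L^2$, uniformly in $N$ and $\mathcal L$. The conclusions of that theorem therefore hold for $G$, and Lemma A.1 applies. □

### Proof of Theorem 4.3

Put $\mathcal N=\operatorname{diag}(n_k)$, and define

$$
Z_N(\zeta)=\frac{L(\eta+\mathcal N^{-1/2}\zeta)}{L(\eta)},\qquad \Delta_N=\mathcal N^{-1/2}\frac{\partial\log L(\eta)}{\partial\eta},\qquad J=\operatorname{var}\Delta_N .
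$$

*Local expansion.* For bounded $\zeta$, the change in $\log s_i$ is $\tau_i^T\mathcal N^{-1/2}\zeta+c_i'$. The linear part satisfies (4.3). By Condition C, the remainder has $\max|c_i'|\to0$ and

$$
\sum_iM_{ii}c_i'^2\le K/\min_k n_k\to0 .
$$

By (A.10) and (A.11), $\Delta(c')\to0$ in $L^2$. Theorem 4.2 now gives

$$
(\mathrm A.12)\qquad \log Z_N(\zeta)=\zeta^T\Delta_N-\tfrac12\zeta^TJ\zeta+o_p(1).
$$

It also shows that $J$ is bounded and, by the Cramér–Wold device, that $\Delta_N$ is asymptotically normal.

*Increments.* Let $A^{(i)}$ be the $i$th column of $A$. The projection corresponding to $\eta'$ has diagonal

$$
M_{ii}(\eta')=s_i^2(\eta')\,A^{(i)T}\{AS^2(\eta')A^T\}^{-1}A^{(i)}.
$$

The ratios $s_i(\eta')/s_i(\eta)$ are bounded away from zero and infinity, so $M_{ii}(\eta')\le KM_{ii}$. By (A.10) and (A.11), the normalized score at $\eta'$ has bounded moments of every order under $\eta'$, uniformly on $\Theta$.

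Integrate the derivative of $Z_N^{1/m}$ along a line segment and apply Minkowski's inequality. This gives, for every $m\ge2$,

$$
(\mathrm A.13)\qquad E|Z_N^{1/m}(\zeta)-Z_N^{1/m}(\zeta')|^m\le K_m|\zeta-\zeta'|^m .
$$

*Distant alternatives.* Let $\eta'=\eta+\mathcal N^{-1/2}\zeta$ with $\zeta\ne0$, and put $Q=\operatorname{diag}\{q_i(\eta')\}$. Standardized at $\eta$, the observation is $y=M\epsilon$ under $\eta$ and $y=M(I+Q)^{1/2}\epsilon$ under $\eta'$. Consider

$$
F=y^TMQMy/\|MQM\|_F .
$$

Its two means differ by $\|MQM\|_F$, which is at least $\lambda_1^{1/2}|\zeta|$ by (4.5). By (A.2), its central moments of every order are bounded under both laws.

The test that cuts at the midpoint of the means therefore has error probabilities decreasing faster than every power of $|\zeta|$. The Hellinger affinity is at most the sum of their square roots. Thus, for every $j$,

$$
(\mathrm A.14)\qquad EZ_N^{1/2}(\zeta)\le K_j|\zeta|^{-j}.
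$$

Along a subsequence with $J\to J_0$, (A.12) gives $EZ_N^{1/2}(\zeta)\to\exp(-\zeta^TJ_0\zeta/8)$. By (A.14), $J_0$ is nonsingular. This proves the assertion about eigenvalues.

*The maximizer.* We use Theorem I.5.1 of Ibragimov and Has'minskii (1981). For continuous likelihood ratios, (A.13) with some $m>r$, together with (A.14), implies that the maximizer $\hat\zeta$ satisfies

$$
\Pr(|\hat\zeta|>H)\le K_jH^{-j}
$$

for every $j$ and all large $N$.

By (A.13) and Kolmogorov's tightness criterion, (A.12) holds uniformly on bounded sets. Hence

$$
\hat\zeta=J^{-1}\Delta_N+o_p(1),\qquad 2\log Z_N(\hat\zeta)=\Delta_N^TJ^{-1}\Delta_N+o_p(1).
$$

Together with the tail bound, these prove (a) and (b).

*Efficiency.* In the parametrization of (c), the experiments are locally asymptotically normal with identity information. The Hájek–Le Cam local asymptotic minimax theorem gives (4.6); see van der Vaart and Wellner (1996, Theorem 3.11.5). That theorem allows randomized estimators, and needs only suprema over finite sets of $\zeta$.

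By Le Cam's third lemma, $\mathcal J^{1/2}(\hat\eta-\eta_\zeta)$ is asymptotically standard normal under $\eta_\zeta$, for every bounded sequence $\zeta$. So $\hat\eta$ attains the bound.

In (1.1), $Y$ is equivalent to $(R,\beta+d)$, where $d$ is the error of the least squares estimator. The law of $(R,d)$ does not involve $\beta$. Give $\beta$ an independent normal prior with mean zero and covariance $HI$.

Fix $N$ and a finite set of values of $\eta$, and let $H\to\infty$. Under each of these values, the law of $(R,\beta+d)$ approaches in total variation the product of the law of $R$ and the prior. Thus the risk of any estimator, maximized over $\beta$, is at least that of a randomized estimator based on $R$, up to an arbitrarily small error. The bound (4.6) follows for such estimators as well. □

## APPENDIX B. PROOFS FOR SECTION 5

### The design conditions

The left side of (4.5) is $\|MQM\|_F^2$. With $\Omega(\eta)=AS^2(\eta)A^T$, it equals

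$$
\big\|\Omega(\eta)^{-1/2}\{\Omega(\eta')-\Omega(\eta)\}\Omega(\eta)^{-1/2}\big\|_F^2 .
$$

For (i), take the rows of $A$ orthonormal, and let $H_0$ be the ordinary hat matrix. Put $V=S^2(\eta')-S^2(\eta)$. The last display is at least a positive constant times

$$
\|(I-H_0)V(I-H_0)\|_F^2=\sum_i\{1-2(H_0)_{ii}\}V_{ii}^2+\|H_0VH_0\|_F^2 .
$$

Now apply (5.1).

For (ii), the range of $M$ contains all contrasts within groups of replicates, and $q_i$ is constant within groups. Hence $\|MQM\|_F^2\ge\frac12\sum q_i^2$.

For (iii), $Q=qI$, so $\|MQM\|_F^2=(N-p)q^2$.

In (5.4), $q_i$ is constant on each block. The left side of (4.5) is then a quadratic form in the $r$ block values, whose matrix is half the normal theory information. In the empirical Bayes example with $n$ responses, the assumption on eigenvalues makes $\|aZ_1Z_1^T+bI\|_F^2$ comparable to $n(a^2+b^2)$. It also makes both $n_k$ comparable to $n$.

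For the assertion about B′, choose $\pi$ with $\limsup p/N<\pi<1$. Choose $a>0$ with $\Pr\{\rho''(\epsilon_1)\ge a\}>\pi$. Outside an event of exponentially small probability, at least $\pi N$ rows have $\rho''(\epsilon_i)\ge a$.

These rows are selected independently of $X$. Outside another such event, their submatrix has least singular value at least a positive constant times $N^{1/2}$, and $\|X\|\le KN^{1/2}$ (Rudelson and Vershynin, 2009). Since $\mathcal L$ is the column space of $S^{-1}X$, the inequality in B′ follows. Markov's inequality and the Borel–Cantelli lemma give B′ conditionally on almost every sequence of designs. □

### Proof of Proposition 5.1

Let $F=\epsilon^TMCM\epsilon$, which is a function of $M\epsilon$. Integration by parts gives

$$
\operatorname{cov}\{F,\Delta(c)\}=E(C\epsilon\cdot\nabla F)=2\|MCM\|_F^2 .
$$

Also,

$$
\operatorname{var}F=2\|MCM\|_F^2+\kappa\sum_i(MCM)_{ii}^2\le\{2+\max(\kappa,0)\}\|MCM\|_F^2 .
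$$

The Cauchy–Schwarz inequality gives (5.2).

Next,

$$
\operatorname{var}\Delta(c)=I_f\sum_ic_i^2-E\operatorname{var}(G_C\mid M\epsilon).
$$

By (A.3), the last term is at most $\lambda_0^{-1}E|P\nabla G_C|^2$. The entries $c_ia'(\epsilon_i)$ of $\nabla G_C$ are independent and centered, so this bound equals $K_f\sum h_{ii}c_i^2$. This proves (5.3). □

### Proof of Proposition 5.2

Take the true values to be $\beta=0$ and $\sigma=1$. In (3.1), put $\log\sigma=\zeta N^{-1/2}$ and $b=tN^{-1/2}$. Divide the integrand by $\prod_{i\ge2}f(\epsilon_i)$. By the ordinary expansion for a location and scale family, it converges in finite-dimensional law to

$$
f(\epsilon_1-t)\exp\{\zeta U+tV-\tfrac12(I_f\zeta^2+2k\zeta t+I_0t^2)\}.
$$

Here $(U,V)$ is normal and independent of $\epsilon_1$, and $I_0=E\psi^2(\epsilon_1)$. The cross term is

$$
k=E[\psi(\epsilon_1)\{\epsilon_1\psi(\epsilon_1)-1\}]=\operatorname{cov}\{\epsilon_1,\rho''(\epsilon_1)\}>0 .
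$$

The integrands are log-concave in $t$, and the limit is positive and integrable. Hence their integrals converge jointly as well. The limiting log likelihood ratio is

$$
\zeta U-\tfrac12I_f\zeta^2+\Psi(-k\zeta),
$$

where $\Psi$ is the cumulant generating function of the density proportional to $f(\epsilon_1-t)\exp(tV-I_0t^2/2)$.

Local asymptotic normality would make this limit quadratic in $\zeta$. Since $k\ne0$, the function $\Psi$ would be quadratic, and so $f$ would be normal. This contradicts the assumption that $\rho''$ is nonconstant. □
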